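\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dtv}[2]{D_{\mathsf{TV}}(#1\Vert #2)}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\title{A Short Proof of the Hardness of Approximating Distributions\\ with Deterministic Probabilistic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinism makes maximization tractable for decomposable probabilistic circuits (PCs), but it can cost exponentially in size. The main theorem of Leland and Choi (2025) states that approximation does not remove this cost: a certain decomposable PC of size $O(n^2)$ can be approximated to total variation distance $\frac1{16}-1/\mathrm{poly}(n)$ by deterministic and decomposable PCs only at size $2^{\Omega(n)}$. Their argument prunes the approximating circuit and then invokes Sauerhoff's lower bound on rectangle approximations. We give a short direct proof for the same distribution and the same error, using no tool beyond the Cauchy--Schwarz inequality. The idea is that every level set of a small deterministic and decomposable PC is almost uncorrelated with one explicit parity function, while the support of the target is not. For the evenly weighted version of the target, the proof also shows that the exact error threshold is $\frac14$.
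\end{abstract}

\section{Introduction}

A probabilistic model is most useful when one can both fit it to data and compute with it. Probabilistic circuits (PCs) make the tension between these goals explicit, since each structural restriction on a circuit pays for a class of efficient queries~\cite{CVV}. Decomposability gives marginals, and adding determinism gives most probable assignments. For exact representation, determinism can force an exponential increase in size~\cite{BCMS,dCM21}. Leland and Choi~\cite{LC} extended this separation to approximation in total variation distance.

Their argument, the only one we know, has four stages. It replaces the target by a uniform distribution, prunes the approximating PC to obtain a logical circuit, and turns that circuit into disjoint rectangles~\cite{BCMS}. It then applies the main theorem of a long paper of Sauerhoff~\cite{Sau}, where most of the difficulty lies. This leads to the question: \textit{can the separation be read off directly from the values that the approximating circuit computes?}

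We show that it can. Our contributions are these: (1) a self-contained proof of the separation (Theorem~\ref{thm:main}), which omits the first two stages and replaces Sauerhoff's theorem by a greedy choice and a calculation on three bits; (2) the exact error threshold for the evenly weighted target (Corollary~\ref{cor:sharp}); (3) for completeness, a slightly shorter proof of the $\mathsf{NP}$-hardness theorem of~\cite{LC} (Theorem~\ref{thm:np}), which the rest of the paper does not use.

\section{Preliminaries}

\paragraph{Notations}
We write $\X$ for a set of $N\ge2$ Boolean variables and $\x$ for an assignment to them. Expectations $\E$ and probabilities $\Pr$ are over uniformly random assignments. A partition $(\Y,\Z)$ of $\X$ is \textit{balanced} if neither part has more than $2N/3$ variables. A \textit{balanced rectangle} is a set $U\times V$, where $U$ and $V$ are sets of assignments to the two parts of a balanced partition.

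\subsection{Probabilistic Circuits}

\begin{definition}[Probabilistic circuits]
A PC is a rooted directed acyclic graph. Its leaves compute indicators $\one[X=0]$ or $\one[X=1]$. Every other node computes either the product of its children or a sum of its children with nonnegative weights. The \textit{scope} $\phi(v)$ of a node $v$ is the set of variables at the leaves below it, and the root has scope $\X$. The \textit{size} is the number of nodes and edges. We write $Q_v$ for the output of node $v$ in a PC whose root computes $Q$.
\end{definition}

\begin{definition}[Structural properties]
A PC is \textit{decomposable} if the children of each product node have disjoint scopes. It is \textit{smooth} if the children of each sum node have equal scopes. It is \textit{deterministic} if, on every input, each sum node has at most one child with positive output.
\end{definition}

We say that a deterministic and decomposable PC is in \textit{normal form} if it is smooth and each product node has exactly two children. To reach this form, multiply each child of a sum node by $\one[X=0]+\one[X=1]$ for every variable $X$ that it lacks, and split products into binary ones. This preserves the output and multiplies the size by $O(N)$.

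\subsection{Distances between Distributions}

If $P$ and $Q$ are distributions with \textit{densities} $p=2^NP$ and $q=2^NQ$, their total variation distance is
\begin{equation}\label{eq:levels}
\Dtv{P}{Q}=\frac12\,\E\abs{p-q}=\frac12\int_0^\infty \E\bigl|\one[p>t]-\one[q>t]\bigr|\,dt .
\end{equation}
The second equality holds because the two indicators differ exactly when $t$ lies between $p(\x)$ and $q(\x)$.

An $f$-divergence $D_f(P\Vert Q)=\sum_\x Q(\x)f(P(\x)/Q(\x))$, where $f(1)=0$, is \textit{$k$-convex} if $f(u)-ku^2/2$ is convex on an interval containing the ratios $P(\x)/Q(\x)$. In that case, by the Jensen and Cauchy--Schwarz inequalities (see~\cite{Mel}),
\begin{equation}\label{eq:fdiv}
D_f(P\Vert Q)\ \ge\ \frac k2\sum_\x\frac{(P(\x)-Q(\x))^2}{Q(\x)}\ \ge\ 2k\,\Dtv{P}{Q}^2 .
\end{equation}

\section{Approximation with Tractable Likelihoods is $\mathsf{NP}$-hard}

Leland and Choi~\cite{LC} show that it is $\mathsf{NP}$-hard to find an approximation with tractable marginals. Their idea is to add one known satisfying assignment to a formula. We keep this idea, and observe that it needs no auxiliary variable and only the probability of one complete assignment, which is a special case of a marginal.

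\begin{theorem}[Hardness of finding an approximation]\label{thm:np}
Fix $0<\epsilon<\frac14$. Given an unnormalized distribution with normalization $P$, it is $\mathsf{NP}$-hard to construct a distribution $Q$ with $\Dtv{P}{Q}<\epsilon$ in any representation that allows $Q(\x)$ to be computed in polynomial time. The same holds for the requirement $D_f(P\Vert Q)<k\epsilon^2$, where $D_f$ is $k$-convex and $k>0$.
\end{theorem}

\begin{proof}
By~\eqref{eq:fdiv}, the second requirement implies the first. Let $F$ be an instance of SAT. We may assume that the all-zero assignment $\mathbf 0$ does not satisfy $F$. Take the unnormalized distribution $F(\x)\vee[\x=\mathbf 0]$. Then $P(\mathbf 0)=1$ if $F$ is unsatisfiable, and $P(\mathbf 0)\le\frac12$ otherwise. Hence $F$ is unsatisfiable exactly when $Q(\mathbf 0)>\frac34$.
\end{proof}

\section{Large Deterministic \& Decomposable PCs via Level Sets}\label{sec:main}

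We now turn to the unconditional separation, whose ingredients have a long history for logical circuits. The hard function and the Boolean error bound $\frac14$ are due to Sauerhoff~\cite{Sau}, as is the idea of bounding discrepancy through the rows or columns that a partition splits. Bova et al.~\cite{BCMS} carried his bound over to deterministic decomposable logical circuits (d-DNNFs). Following Bollig et al.~\cite{BSW}, de Colnet and Mengel~\cite{dCM20} proved inapproximability for d-DNNFs by adding up discrepancies over disjoint rectangles. Recently, Mengel and Vinall-Smeeth~\cite{MVS} proved an exact d-DNNF lower bound for a different disjunction by testing against the parity of its terms. We use a test of the same kind. What shortens our proof is that this test treats rows and columns alike, and that we apply it directly to the level sets of the PC.

Let $n\ge3$, and arrange $N=n^2$ variables in an $n\times n$ matrix. Let $R(\x)\in\{0,1\}$ be the parity of the number of rows whose sum is divisible by $3$, and define $C(\x)$ in the same way for columns. The \textit{Sauerhoff function} is $S=R\vee C$. Each of $R$ and $C$ has an ordered binary decision diagram of width at most six, which remembers a sum modulo $3$ and a parity. The target $P_n$ of~\cite{LC} is the disjunction of these two diagrams, read as a smooth and decomposable PC of size $O(n^2)$ with uniform weights at its sum nodes. All we need is that $P=P_n$ satisfies
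\begin{equation}\label{eq:target}
P(\x)=0\ \text{ if } S(\x)=0,\qquad\qquad P(\x)\ge 2^{-N-1}\ \text{ if } S(\x)=1 .
\end{equation}
Indeed, an accepting path collects weight $\frac12$ at the root and weight at least $\frac12$ for each variable.

This does not depend on how rejecting branches are handled. If they are deleted before the weights are assigned, the circuit is already normalized. If they are kept, its total mass is below $1$, and normalizing only increases its values. The result is then the \textit{evenly weighted} distribution $P_n^{\mathrm{ev}}\propto R+C$, which one also gets by setting all weights to $1$ and normalizing.

\begin{theorem}[Exponential lower bound; {\cite[Theorem 4.1]{LC}}]\label{thm:main}
Let $\epsilon\le\frac1{16}-1/\mathrm{poly}(n)$. Every deterministic and decomposable PC computing a distribution $Q$ with $\Dtv{P_n}{Q}<\epsilon$ has size $2^{\Omega(n)}$. More precisely, if a distribution $P$ satisfies~\eqref{eq:target} and a distribution $Q$ has a PC in normal form with $s$ nodes, then
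\[
\Dtv{P}{Q}\ \ge\ \frac1{16}-(s+1)\,2^{-n/216}.
\]
\end{theorem}

Our test function is
\[
\chi=(-1)^{R+C}.
\]
We first split each level set of $Q$ into at most $s$ simple pieces, and then show that $\chi$ nearly cancels on every such piece.

\begin{definition}[Staircase]
A \textit{staircase} is a set $\{(\y,\z):a(\y)b(\z)>t\}$, where $(\Y,\Z)$ is a balanced partition, $a$ and $b$ are nonnegative functions, and $t\ge0$.
\end{definition}

The first step is the standard decomposition into balanced products~\cite{Val,MM,BCMS,dCM21}, which we prove in the form we need.

\begin{proposition}[Level sets split into few staircases]\label{prop:levels}
If $Q$ has a PC in normal form with $s$ nodes, then for every $t\ge0$ the set $\{Q>t\}$ is a disjoint union of at most $s$ staircases.
\end{proposition}

\begin{proof}
Consider the paths from the root that go from a sum node to any child, go from a product node to its child of larger scope (with ties broken in a fixed way), and stop at the first node $v$ with $\abs{\phi(v)}\le 2N/3$. A step at most halves the scope, so $(\phi(v),\X\setminus\phi(v))$ is balanced.

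Expanding the circuit along these paths writes $Q$ as a sum with one term $Q_vw_\pi$ for each path $\pi$, where $v$ is the end of $\pi$. Here $w_\pi$ is the product of the weights on $\pi$ and of the outputs of the children not taken at product nodes. By decomposability, $w_\pi$ does not depend on the variables in $\phi(v)$.

If the term of $\pi$ is positive at $\x$, then so is every node on $\pi$. Two distinct paths separate at a sum node, so by determinism at most one term is positive at $\x$. Grouping the terms by their end node gives $Q=\sum_v Q_vW_v$, where $W_v$ depends only on $\X\setminus\phi(v)$ and the summands have disjoint supports. Thus $\{Q>t\}$ is the disjoint union of the staircases $\{Q_vW_v>t\}$.
\end{proof}

For the second step we use the usual Cauchy--Schwarz bound on discrepancy~\cite{BNS,VW}. For a real function $M(\y,\z)$, put
\[
\beta(M)=\E_{\y,\y',\z,\z'}\bigl[M(\y,\z)M(\y',\z)M(\y,\z')M(\y',\z')\bigr].
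\]
Two applications of Cauchy--Schwarz give, for all sets $U$ and $V$,
\begin{equation}\label{eq:box}
\bigl(\E[M\one_{U\times V}]\bigr)^2
\le \E_\y\bigl(\E_\z M(\y,\z)\one_V(\z)\bigr)^2
\le \E_{\z,\z'}\bigl|\E_\y M(\y,\z)M(\y,\z')\bigr|
\le \beta(M)^{1/2}.
\end{equation}
By its definition, $\beta$ is symmetric in the two sides and multiplicative over functions of disjoint sets of variables. It is also unchanged when $M$ is multiplied by a $\pm1$-valued function of a single variable, since each such sign appears twice in the product.

\begin{proposition}[$\chi$ cancels on rectangles]\label{prop:rect}
Every balanced rectangle $A$ satisfies $\abs{\E[\chi\one_A]}\le2^{-n/108}$.
\end{proposition}

\begin{proof}
Let $(\Y,\Z)$ be the partition underlying $A$. Call the rows and columns \textit{lines}, and call a set of entries \textit{mixed} if it meets both $\Y$ and $\Z$.

We greedily choose $d=\lceil n/18\rceil$ mixed triples of entries, each contained in a line, so that no line meets two of them. Suppose fewer than $d$ have been chosen, and delete all lines that meet them. More than $5n/6$ rows and more than $5n/6$ columns remain, hence at least three of each. The remaining submatrix has more than $25N/36>2N/3$ entries, so it is mixed. Then one of its lines is mixed, because any two entries are joined by a move along a row and a move along a column. Take the next triple from that line of the submatrix.

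Now fix all entries outside the triples arbitrarily. This restricts $A$ to a rectangle on the free entries, and by averaging it suffices to prove the bound for each such restriction. Let $h(j)=-1$ if $3\mid j$ and $h(j)=1$ otherwise, so that $\chi$ is the product of $h(\text{line sum})$ over all $2n$ lines. The free entries of a line are a whole triple, a single entry, or none. Lines of the last two kinds do not affect $\beta$. The restriction of $\chi$ therefore has $\beta=\beta(M_1)\cdots\beta(M_d)$, with one function for each triple, of the form
\[
M_i=h(j+y+z_1+z_2).
\]
Here $j$ is a constant, the bit $y$ lies on one side of the partition, and the bits $z_1,z_2$ lie on the other. We have
\[
\beta(M_i)=\E_{y,y'}\Bigl(\E_{z_1,z_2}\,h(j+y+z_1+z_2)\,h(j+y'+z_1+z_2)\Bigr)^2 .
\]
If $y\ne y'$, the inner expectation averages four signs $h(u)h(u+1)$, where $u=j+z_1+z_2$ takes every residue modulo $3$. These signs are not all equal, since $h(0)h(1)\neq h(1)h(2)$, so their average is at most $\frac12$ in absolute value. Hence $\beta(M_i)\le\frac12+\frac12\cdot\frac14=\frac58<2^{-2/3}$. By~\eqref{eq:box}, the restricted expectation is at most $(5/8)^{d/4}\le2^{-n/108}$ in absolute value.
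\end{proof}

After sorting, a staircase is a greater-than matrix, and we use the folklore approximation of such a matrix by a few rectangles.

\begin{proposition}[$\chi$ cancels on staircases]\label{prop:stair}
Every staircase $L$ satisfies $\abs{\E[\chi\one_L]}\le\eta$, where $\eta=3\cdot2^{-n/216}$.
\end{proposition}

\begin{proof}
Let $L=\{a(\y)b(\z)>t\}$. Sort the assignments $\y$ by $a(\y)$, and cut the list into $m=2^{\lceil n/216\rceil}$ consecutive blocks $U_1,\dots,U_m$ of equal size. This is possible because $\abs{\Y}\ge n^2/3\ge n$. Let $V_i=\{\z:U_i\times\{\z\}\subseteq L\}$. For each $\z$, the set $\{\y:(\y,\z)\in L\}$ is a final segment of the list, so it splits at most one block. The disjoint rectangles $U_i\times V_i\subseteq L$ therefore cover all of $L$ except a set of probability at most $1/m$. By Proposition~\ref{prop:rect}, $\abs{\E[\chi\one_L]}\le m2^{-n/108}+1/m\le\eta$.
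\end{proof}

It remains to compare the level sets of $Q$ with those of $P$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ and $q$ be the densities of $P$ and $Q$. Fix $t\ge0$ and let $\ell=\one[q>t]$. Propositions~\ref{prop:levels} and~\ref{prop:stair} give $\abs{\E[\chi\ell]}\le s\eta$. Also $\abs{\E\chi}\le\eta$, since the whole cube is a balanced rectangle. At every input,
\[
\abs{S-\ell}\ \ge\ (1-S)-\chi\,(1-\ell).
\]
Indeed, if $S=0$ then $\chi=1$ and both sides equal $\ell$, while if $S=1$ the inequality follows from $\chi\ge-1$.

Write $1-S=\frac14(1+r+c+\chi)$, where $r=(-1)^R$ and $c=(-1)^C$. Let $\alpha$ be the probability that a row sum is divisible by $3$. Conditioning on all but one entry of the row shows that $\alpha\le\frac12$, so $\E r=\E c=(1-2\alpha)^n\ge0$. Taking expectations, we obtain
\begin{equation}\label{eq:far}
\E\abs{S-\ell}\ \ge\ \frac14-\frac34\,\E\chi+\E[\chi\ell]\ \ge\ \frac14-(s+1)\eta .
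\end{equation}
By~\eqref{eq:target}, $\one[p>t]=S$ for all $0<t<\frac12$. Keeping only these $t$ in~\eqref{eq:levels} gives
\[
\Dtv{P}{Q}\ \ge\ \frac14\Bigl(\frac14-(s+1)\eta\Bigr)\ \ge\ \frac1{16}-(s+1)\,2^{-n/216}.
\]
If this distance is below $\frac1{16}-1/\mathrm{poly}(n)$, then $s+1\ge2^{n/216}/\mathrm{poly}(n)$. Passing to normal form costs only a factor $O(n^2)$, so every deterministic and decomposable PC for $Q$ has size $2^{\Omega(n)}$.
\end{proof}

For the evenly weighted target, using one more level set gives the best possible constant.

\begin{corollary}[The threshold for $P_n^{\mathrm{ev}}$ is $\frac14$]\label{cor:sharp}
If a distribution $Q$ has a PC in normal form with $s$ nodes, then $\Dtv{P_n^{\mathrm{ev}}}{Q}\ge\frac14-(s+1)\eta$. On the other hand, a deterministic and decomposable PC of size $O(n^2)$ achieves distance at most $\frac14+\eta$.
\end{corollary}

\begin{proof}
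We keep the notation above. Conditioning on all but two entries of a row shows that $\alpha\ge\frac14$, so $0\le\E r\le2^{-n}\le\eta$. The density of $P_n^{\mathrm{ev}}$ is $p=\lambda(R+C)$ with $\lambda=1/(1-\E r)\ge1$.

For $0<t<\lambda$ we have $\one[p>t]=S$, and~\eqref{eq:far} applies. For $\lambda<t<2\lambda$ we have $\one[p>t]=RC=\frac14(1-r-c+\chi)$. Since $\chi=1$ wherever $RC=1$, the inequality $\abs{RC-\ell}\ge RC-\chi\ell$ holds at every input, and so $\E\abs{RC-\ell}\ge\frac14-(s+1)\eta$. Both intervals have length at least $1$, so~\eqref{eq:levels} gives the lower bound.

For the upper bound, take the uniform distribution on the cube. As $p\ge1$ wherever $S=1$, its distance from $P_n^{\mathrm{ev}}$ is $\Pr[S=0]\le\frac14+\eta$.
\end{proof}

\section{Conclusion and Discussions}

We derived the separation of Leland and Choi from two facts: a level set of a small deterministic and decomposable PC is a disjoint union of few staircases, and $(-1)^{R+C}$ nearly cancels on every staircase.

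Working with level sets also avoids two steps of the argument in~\cite{LC} that do not appear to hold as written. The first treats the target, with unnormalized values $1$ and $2$, as exponentially close to the uniform distribution on $S^{-1}(1)$. However, the event $R=C=1$ has probability $\frac12+o(1)$ under $P_n^{\mathrm{ev}}$ and $\frac13+o(1)$ under that uniform distribution. The second extracts a level set of a PC by deleting edges. In the usual circuit for independent, equally biased bits, deleting edges leaves a subcube, whereas the level sets are Hamming balls. Our proof shows that the theorem itself is unaffected.

Two questions remain. Condition~\eqref{eq:target} covers many targets, and we determined the exact error threshold only for $P_n^{\mathrm{ev}}$. Also, the lower bound is exponential in the square root of the number $N$ of variables. Is there an equally short argument, for another small decomposable PC, that gives size $2^{\Omega(N)}$ at every fixed error below $1$?

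\end{document}
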